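\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Proof that Nonatomic Plurality Voting\\
Converges under Local Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voters who know the candidates' scores only approximately can still tell that
one ballot dominates another. Meir (2015) proved that in a nonatomic Plurality
election, where voters act in blocks of arbitrarily small fixed mass, moves
from dominated ballots to undominated ballots that dominate them cannot go on
forever. The initial votes, the uncertainty levels and the sets of voters who
move together are all arbitrary.

We give a simpler, self-contained proof. It selects the move of a cycle with
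the lowest threshold for being a possible winner, and shows that this move can
never be undone. One invariant replaces the case analysis of the earlier
proofs. We present the proof for the multiplicative distance, and then verify
its only lemma for every symmetric candidate-wise distance.
\end{abstract}

\section{Introduction}

A poll gives three candidates $44\%$, $38\%$ and $18\%$ of the vote. A
supporter of the third, who trusts the poll to within a few points, loses
nothing by switching to the front-runner she likes better. Other voters read
the same poll with more or less trust, and some of them switch too. The next
poll may then give her a reason to move again. Must this process stop?

For fully informed voters who move in turn, and always vote for the candidate
they wish to elect, convergence goes back to Meir, Polukarov, Rosenschein and
Jennings~\cite{MPRJ10,MPRJ16}. Meir, Lev and Rosenschein~\cite{MLR14} modeled
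limited trust by \emph{local dominance}: a voter compares ballots on all score
vectors near the poll. They proved convergence for equally uncertain voters who
start truthfully and move in turn. The main theorem of Meir~\cite{Meir15}
removes all three restrictions for a nonatomic population.

Meir's proof examines the candidate with the lowest score among those that take
part in a cycle. It follows a voter who joins this candidate to a second move,
extracts from that move a candidate outside the cycle, and splits into two
cases according to the score of the latter. A third case deals with ties. The
later proof of a related theorem by Lev et al.~\cite{LMOP19} has the same plan.

\subsection{Research goals}
We look for a direct reason why cycles are impossible, one that keeps the full
strength of the nonatomic theorem \cite[Theorem~5]{Meir15}. It should allow any
initial profile, different uncertainty levels (including zero), simultaneous
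moves, and any choice among the undominated ballots that dominate the current
one.

\subsection{Our contribution}
We minimize a different quantity. A voter regards as possible winners the
candidates whose score reaches some threshold, and we select the move with the
lowest \emph{threshold}, setting aside moves to a preferred leader. The
possible winners $W$ of this move receive every vote that changes later. The
mover has just entered the set ``$W$ without her least preferred member,'' and
no later move takes her out of it. So she never returns.

The complete proof, for the multiplicative distance used in~\cite{Meir15}, is
Section~\ref{sec:conv}. It relies on no outside result. Its one lemma condenses
observations of~\cite{Meir15}, which we prove from a single construction. The
new part is the proof of Theorem~\ref{th:main}. The appendices concern
variants of the model and are not needed for that section.

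\section{The Formal Model}\label{sec:model}

The model in this section and the next is that of~\cite{Meir15}.

\paragraph{Basic notations}
There is a finite set $M$ of candidates. A population of total mass $1$ is
divided into $1/\epsilon$ blocks of mass $\epsilon$, for an arbitrarily small
$\epsilon>0$. The members of a block are identical and act together, so we call
block $i$ ``voter $i$.'' She has a strict preference order $\succ_i$ on $M$. A
\emph{profile} assigns a candidate to each voter. Its \emph{score vector}
$\vec s$ records the mass $s(c)$ that votes for each candidate $c$.

\paragraph{Winners and ties}
A \emph{state} is a vector $\vec x\in\mathbb R_{\ge0}^M$, with any sum,
together with a tie-breaking order on $M$. The \emph{leaders} of a vector are
the candidates with maximal score. The \emph{default winner} of a state is the
leader who comes first in its tie-breaking order. An individual ballot only
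breaks ties: a vote for $c$ \emph{elects} $c$ if $c$ is a leader, and elects
the default winner otherwise.

\section{Uncertainty and Strategic Voting}\label{sec:unc}

\paragraph{Possible states}
Voter $i$ has an uncertainty level $r_i\ge0$. When the score vector is
$\vec s$, the states \emph{possible} for her are those with
\[
 \frac{s(c)}{1+r_i}\;\le\; x(c)\;\le\;(1+r_i)\,s(c)
 \qquad\text{for all } c\in M,
\]
and with any tie-breaking order. These are the states within
\emph{multiplicative distance} $r_i$ of $\vec s$. A \emph{possible winner} is a
leader of some possible state.

\paragraph{Local dominance}
Ballot $b$ \emph{beats} ballot $a$ for voter $i$ if, in some possible state,
she strictly prefers the candidate elected by $b$ to the one elected by $a$. It
\emph{dominates} $a$ if it beats $a$ and $a$ does not beat $b$.

\begin{definition}
In a \emph{weak local-dominance move} (\emph{LD move}), a voter replaces her
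vote $a$ by a vote $b$ that dominates $a$ and is itself undominated. In a
\emph{step}, a nonempty set of voters make LD moves, all based on the current
score vector. A \emph{voting equilibrium} is a profile that admits no LD move.
\end{definition}

\section{Convergence with LD Voters}\label{sec:conv}

\subsection{Two kinds of moves}

For $W\subseteq M$, let
\[
 G_i(W)=\{c\in W : c\succ_i z \text{ for some } z\in W\}.
\]
This is $W$ without the member that $i$ likes least. Clearly $W'\subseteq W$
implies $G_i(W')\subseteq G_i(W)$.

\begin{definition}
Let voter $i$ move from $a$ to $b$ when the score vector is $\vec s$.
\begin{itemize}
\item The move is \emph{entering}, with \emph{threshold} $\tau$, if the set
$W=\{c: s(c)\ge\tau\}$ satisfies $a\notin G_i(W)$ and $b\in G_i(W)$.
\item It is a \emph{bandwagon} move if $b$ is a leader of $\vec s$ and
$b\succ_i a$.
\end{itemize}
\end{definition}

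\begin{lemma}\label{lem:moves}
Every LD move is an entering move or a bandwagon move.
\end{lemma}

\begin{proof}
Let $i$ move from $a$ to $b$ at $\vec s$. Put $h=\max_c s(c)$,
$\tau=h/(1+r_i)^2$ and $W=\{c:s(c)\ge\tau\}$. In every possible state some
score is at least $h/(1+r_i)$, so all leaders lie in $W$. Let $w$ and $z$ be
the best and worst members of $W$ for $i$. Since $b$ beats $a$, we have
$w\succ_i z$.

For $c\in G_i(W)$, build a state $\vec x^c$ as follows. Divide all scores by
$1+r_i$, raise $c$ and $z$ to the new maximum $h/(1+r_i)$, and make $z$ the
default winner. This state is possible because $c,z\in W$. In it, a vote for
$c$ or for a leader of $\vec s$ elects that candidate, and any other vote
elects $z$.

In every possible state, a vote for $w$ elects $w$ or the default winner, while
a vote for any $d\notin G_i(W)$ elects $z$ or the default winner. So $w$ never
does worse than $d$, and in $\vec x^w$ it does better. Thus $d$ is dominated.
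As $b$ is undominated, $b\in G_i(W)$.

If $a\notin G_i(W)$, the move is entering. Otherwise consider $\vec x^a$, where
a vote for $a$ elects $a\succ_i z$. A vote for $b$ must do at least as well
there, so $b$ is a leader of $\vec s$ and $b\succ_i a$.
\end{proof}

\subsection{Convergence to an equilibrium}

\begin{theorem}[Meir~\cite{Meir15}]\label{th:main}
In the model of Sections~\ref{sec:model} and~\ref{sec:unc}, for all
preferences, uncertainty levels and initial profiles, there is no infinite
sequence of steps.
\end{theorem}

\begin{proof}
There are finitely many profiles, so an infinite sequence contains a cycle.
Bandwagon moves go up in the mover's preference order, so the cycle contains
entering moves. Fix a threshold for each of them, and choose a move whose
threshold $\tau$ is lowest. Start the cycle at the step of this move, and let
$W$ be the set of candidates whose score at the start is at least $\tau$.

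We claim that \emph{at every step, $W$ contains all candidates with score at
least $\tau$, and the leaders are among them}. At a step where this holds,
every move ends in $W$, by Lemma~\ref{lem:moves} and the choice of $\tau$. So
suppose inductively that all earlier moves ended in $W$. Then no candidate
outside $W$ has gained votes, and each is still below $\tau$. Also, the total
score of $W$ has not fallen, so the average score in $W$ is still at least
$\tau$, and so is the score of the leaders. This proves the claim.

It follows that \emph{no voter $i$ ever leaves $G_i(W)$}. An entering move of
$i$ ends in $G_i(W')$ for some $W'\subseteq W$, and hence in $G_i(W)$. A
bandwagon move from $G_i(W)$ ends at a better member of $W$, which is again in
$G_i(W)$. But the chosen move brought its voter into this set from outside. She
therefore never returns to her starting vote, a contradiction.
\end{proof}

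In particular, a voting equilibrium exists, and every maximal sequence of steps
ends in one.

Each move has its own threshold, so the uncertainty levels may change from step
to step. The proof also excludes cycles in which groups of arbitrary mass move,
and only the mass of each preference order on each candidate is restored.
Indeed, bandwagon moves alone would improve the average rank of the ballots
cast. Once $W$ is chosen, the mass of voters $i$ who vote in $G_i(W)$ rises in
the first step and never falls.

\section{Discussion and Related Work}

Dominance over a set of possible states was applied to voting
in~\cite{CWX11,RE12}. Distance-based beliefs, and the description of possible
winners by a threshold, come from~\cite{MLR14}. The substance of
Lemma~\ref{lem:moves} is that of Lemmas~2, 3 and~4(1)
in~\cite{Meir15}.\footnote{Lemma~3 there lets a voter leave a possible winner
other than her worst one only if $r_i=0$. This can also happen when a score is
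exactly on the threshold. Take $r_i=1$ and $b\succ_i a\succ_i z$, with scores
$4/7,2/7,1/7$. Then $z$ leads only in states where $b$ leads too, and $b$
dominates $a$. This does not harm the convergence argument of~\cite{Meir15}.
Here it is simply a bandwagon move.}

The closest proofs known to us are those of \cite[Theorem~5]{Meir15} and
\cite[Theorem~13]{LMOP19}. The second concerns voters who move one at a time,
with beliefs given by cliques of possible ties. Both start from the lowest
score $s^*$ of a candidate in the cycle. The difficulty with this choice is
that other moves may have possible winners below $s^*$. Both proofs must
therefore inspect the move by which the chosen voter returns, find a possible
winner outside the cycle that motivates it, and argue separately when its score
is above and below $s^*$. With the lowest threshold, the set of every entering
move lies inside $W$, so neither the extra candidate nor the two cases arise.
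The third case of~\cite{Meir15}, in which the whole cycle is tied, needs no
separate treatment either. Ties cost us only the remark on the average score of
$W$.

Showing by an invariant that a move is irreversible is a familiar method. Under
full information, Meir et al.~\cite[Theorem~5]{MPRJ16} use it to show that a
deserted losing candidate never recovers. Our invariant restricts the future
votes of each voter as well as the candidates who can gain.

Surugue and Destercke~\cite{SD26} obtain convergence results for belief
functions by reduction to local dominance. Cycles do occur in nearby models,
such as local dominance over several issues~\cite{KMRX23} and simultaneous
trembling-hand responses in a finite population~\cite{WBW26}.

\subsection{Conclusion and future directions}
Nonatomic LD voting converges because an entering move cannot be undone unless
an entering move with a lower threshold is made. Beliefs enter the argument
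only through Lemma~\ref{lem:moves}, so any behavior made of entering and
bandwagon moves converges too. The argument does not settle the conjecture
of~\cite{Meir15} that each voter moves only polynomially many times in $|M|$.

\appendix

\section{Other Distance Functions}

A \emph{candidate-wise} distance has the form
$\delta(\vec s,\vec x)=\max_c\delta'(s(c),x(c))$, where $\delta'(u,u)=0$ and
$\delta'(u,v)$ does not decrease as $v$ moves away from $u$ in either
direction. A state $\vec x$ is possible for $i$ if
$\delta(\vec s,\vec x)\le r_i$. We assume that $\delta'$ is symmetric, as it is
for the multiplicative and $\ell_\infty$ distances. To extend
Theorem~\ref{th:main} to these distances, only the lemma has to be checked.

\begin{proof}[Proof of Lemma~\ref{lem:moves} for symmetric candidate-wise
distances]
Call $u$ and $v$ \emph{close} if $\delta'(u,v)\le r_i$. By monotonicity and
symmetry, any two numbers lying between two close numbers are close. Put
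$h=\max_c s(c)$ and $U(c)=\{d:s(d)\ge s(c)\}$. We first show:
\begin{itemize}
\item[$(*)$] If $c$ is a possible winner, then $U(c)$ is the set of leaders of
a possible state. If moreover $s(c)<h$, the same is true of
$U(c)\setminus\{c\}$.
\end{itemize}
If $s(c)=h$, use $\vec s$ itself. Otherwise we find $\mu\in(s(c),h]$ close to
both $s(c)$ and $h$. If $s(c)$ is close to $h$, take $\mu=h$. If not, take a
possible state $\vec x$ in which $c$ leads, and a leader $\ell$ of $\vec s$.
Then $s(c)<x(\ell)\le x(c)<h$, and $\mu=x(c)$ works. Every number in $[s(c),h]$
is close to $\mu$. Setting the scores of $U(c)$, or of $U(c)\setminus\{c\}$, to
$\mu$ and keeping all other scores proves $(*)$.

Now let $i$ move from $a$ to $b$. By $(*)$, the set $W$ of possible winners has
the form $U(c)$ and is the set of leaders of a possible state. Use this state
in place of $\vec x^w$, with $i$'s worst member of $W$ as the default winner.
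The argument of Section~\ref{sec:conv} then gives $b\in G_i(W)$.

Let $U\subseteq W$ be the smallest set of the form $U(c)$ with $b\in G_i(U)$.
If $a\notin G_i(U)$, the move is entering. Otherwise a state with leaders $U$
shows that $b\succ_i a$, and it remains to show that $s(b)=h$. Suppose that
$s(b)<h$. We use $(*)$ to find a state where $a$ beats $b$, a contradiction.

If $U=U(b)$, take leaders $U\setminus\{b\}$, with the worst member $z$ of $U$
as the default winner. Then $a$ elects $a$, and $b$ elects $z\prec_i a$. If
$U\ne U(b)$, then $b$ is the worst member of $U(b)$ by minimality, so
$a\notin U(b)$. Take leaders $U(b)$, with a leader $\ell$ of $\vec s$ as the
default winner. Then $a$ elects $\ell$, and $b$ elects $b\prec_i\ell$.
\end{proof}

Symmetry cannot simply be dropped. Let $\delta'(0,v)=v/100$, let
$\delta'(u,v)=|u-v|$ for $u>0$, and let $r_i=1/100$. Suppose that mass $0.9$
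stays on $c$, and voter $i$ has mass $0.1$ and preferences
$a\succ_i b\succ_i c$. Whichever of $a,b$ she votes for is not a possible
winner, while the other can tie with $c$. She can therefore alternate between
them forever.

\section{Indifference}

For the multiplicative distance, Theorem~\ref{th:main} also holds with weak
preference orders, as noted in~\cite{Meir15}. Keep the displayed definition of
$G_i$, and require only $b\succeq_i a$ in a bandwagon move. The proofs of
Section~\ref{sec:conv} still apply, with ``elects $z$'' read as ``elects a
worst member of $W$,'' provided that every cycle contains an entering move.

Suppose a cycle has none. Start it at any step, and apply the claim in the
proof of Theorem~\ref{th:main} with $\tau$ equal to the top score at that step.
All moves of the cycle end at leaders of that step. Since its movers return,
they also started at leaders. Thus every move is between two current leaders.
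If the mover were indifferent between them, exchanging their names would
preserve her preferences and her possible states, and neither would dominate
the other. So all moves are strict improvements, which is impossible in a
cycle.

\section{Atomic Voters}

With finitely many voters who move one at a time, the mover responds to the
scores $\vec p^t$ of the \emph{other} voters. If possible states and the effect
of a ballot are defined from $\vec p^t$ as in Sections~\ref{sec:model}
and~\ref{sec:unc}, our proof applies with $\vec p^t$ as the score vector. It
needs only that the total is constant, and that only the destination of move
$t$ can gain between $\vec p^t$ and $\vec p^{t+1}$. Both facts hold, because
$\vec p^{t+1}$ is obtained from $\vec p^t$ by adding the new ballot of the
current mover and removing the ballot of the next one.

A separate statement in \cite[Appendix~VIII]{Meir15} uses another rule: the
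ballot adds one point, and then an unknown order breaks ties. We do not claim
convergence under that rule, since weak LD moves can cycle there. Take
candidates $c_1,c_2,c_3$ with five fixed votes each, and a candidate $d$ with
none. Add voters $k=1,2,3$ with $r_k=0$ and
$c_{k+1}\succ_k c_k\succ_k c_{k-1}\succ_k d$, indices modulo $3$. Suppose voter
$k-1$ votes for $c_{k-1}$ and the other two vote for $d$. Voter $k$ may move to
$c_k$: this never hurts her, and under the tie-breaking order
$c_k,c_{k-1},c_{k+1},d$ it is her only best ballot. Voter $k-1$ may then move
to $d$, which, unlike her current ballot, always elects her favorite $c_k$. Six
such moves close a cycle. Moves to a hopeless candidate are a known source of
cycles under full information~\cite{MPRJ16}. In the nonatomic model,
Lemma~\ref{lem:moves} and its proof rule them out.

\end{document}
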